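\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\bigOh}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The price of off-line tables\\ in sporadic real-time scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-line table reserves processors for each sporadic task in advance, and must meet all deadlines whenever the jobs arrive. Collette, Cucu and Goossens showed that such tables schedule every feasible implicit deadline system with work-limited parallelism upon $m$ identical processors. We determine the worst-case order of the number of preemptions this takes. Time is continuous, preemptions are averaged over the whole system, and jobs are counted at their maximal arrival rate. If the total spare capacity is at least a fraction $s\in(0,1]$ of \emph{one} processor, then $\bigOh(1/s)$ preemptions per job suffice. The constant is large, but it depends neither on $m$, nor on the number of tasks, nor on their periods. For every $m$ and every $s\le 1/8$, some system requires $\Omega(1/s)$ preemptions per job. For small $s$, this lower bound persists, up to a factor logarithmic in $m$, for $2m$ sequential tasks with equal utilizations and comparable periods. Lastly, with no spare capacity and two or more pairwise coprime periods, no table has fewer preemptions than the canonical one.
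\end{abstract}

\section{Introduction}

A real-time system is usually described as a finite set of recurring tasks, whose jobs have to complete before their deadlines. When the tasks are \emph{sporadic}, the designer knows the minimal separation between two jobs of a task, but not their arrival times. An \emph{on-line} scheduler copes with this by observing the arrivals. An \emph{off-line table} does not observe them: it fixes once and for all which task owns each processor at each instant, and a reservation is lost if its owner has nothing to execute. With a table, the service received by a task does not depend at all on the behavior of the others.

One might expect to pay for this isolation in processing capacity. Collette, Cucu and Goossens~\cite{CCG} proved that, for implicit deadlines, one does not. Their \emph{canonical schedule} is a table, and it meets all deadlines of every feasible system, even when jobs are parallel. The payment is in preemptions. The canonical schedule repeats a frame whose length divides every period, so the number of times it interrupts a job grows with the periods. Its authors leave open whether taking the greatest common divisor as the frame minimizes preemptions and migrations.

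We ask a quantitative question. \emph{How much capacity must be set aside so that some table has only $K$ preemptions per job?} Rounding the periods loses a fraction of order $1/K$ of every processor. We show that a fraction of order $1/K$ of a \emph{single} processor is enough, however large the platform is, and that this cannot be improved.

\subsection{Model}
We use the model of~\cite{CCG}. A job may run on several identical processors at once, with diminishing returns. Each task then has a \emph{load}, which is the least average number of processors that lets it meet its deadlines. For an ordinary sequential task, the load is the utilization. The \emph{slack} of a system is the number $m$ of processors minus the total load. The \emph{price} of a table is its number of preemptions per time unit, divided by the maximal number $\sum_i 1/T_i$ of arrivals per time unit, where $T_1,\dots,T_n$ are the periods. Section~\ref{sec:def} gives the formal definitions.

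\subsection{Related research}
The canonical schedule is a periodic form of McNaughton's wrap-around rule~\cite{McN}. Easwaran, Shin and Lee~\cite{ESL} use the same rule to obtain an optimal scheduler for sequential sporadic tasks.

The closest trade-offs between capacity and preemptions that we know are those of Andersson and Bletsas~\cite{AB,BA}. Their algorithm NPS-F lays out fixed reserves in a common frame of length $T_{\min}/\delta$, and guarantees a fraction $(2\delta+1)/(2\delta+2)$ of the platform. It is only partly a table, since the tasks within a reserve are scheduled on-line by EDF. For this guarantee to cover all systems of slack $s$, the parameter $\delta$ must be of order $m/s$, which yields $\bigOh(m^2/(sT_{\min}))$ reserve boundaries per time unit. Our tables have $\bigOh(n/(sT_{\min}))$ preemptions per time unit. This is smaller by a factor of order $m$ when $n=\bigOh(m)$, and no on-line decision is taken.

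RUN~\cite{RUN} needs no slack and has $\bigOh(\log m)$ preemptions per job on average, but it is designed for periodic tasks, whose arrivals are known. QPS~\cite{QPS} handles sporadic tasks by reacting to their arrivals. Our lower bounds show that no table can match the guarantee of RUN for unknown arrivals.

Guarantees that hold in every time window are also studied for static resource partitions~\cite{MFC,LC}, pinwheel scheduling~\cite{Kaw} and windows scheduling~\cite{BL,BLTV}. In the last two problems the length of each execution is prescribed, and one asks how many machines are needed. For instance, with unit lengths the total density plus a logarithmic term suffices~\cite{BL}. Here the lengths are free, and we want to make them long.

We borrow three ideas. Sorting tasks by their periods modulo powers of two goes back to Burchard et al.~\cite{BLOS}. Grouping tasks into servers, either by their execution times or by their idle times, is the packing and duality of RUN~\cite{RUN}. Subdividing a reservation according to a clock that runs only inside it is the virtual time of hierarchical scheduling~\cite{FM}.

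\subsection{This research}
Our main result (Theorem~\ref{thm:main}) is that every system with slack at least $s$, where $0<s\le1$, has a table of price at most $2600/s$. For every $m$ and $s<1/4$, a price of $1/(4s)-1$ can be necessary (Theorem~\ref{thm:two}). That example has two tasks. Theorem~\ref{thm:many} shows that, for small $s$, a crowd of $2m$ similar sequential tasks can still force a price of order $1/(s\log 2m)$. Theorem~\ref{thm:zero} determines the optimal table when the slack is zero and all pairs of periods have the same greatest common divisor.

A single frame only gives a price of $\bigOh(n/s)$ (see Section~\ref{sec:canon}). To remove the factor $n$, we give each processor its own frequency, adapted to the tasks it serves. Neighboring processors then drift through all relative phases, and yet a task that they share must never be placed on both at once. The main step of the proof is a variant of the wrap-around rule that tolerates this drift. At each processor it loses capacity proportional to the local frequency mismatch, and these losses telescope. To our knowledge, the upper bound is new even for sequential tasks.

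\subsection{Organization}
Section~\ref{sec:def} defines tables and their price. Section~\ref{sec:problem} proves the lower bounds and states the upper bound. The proof of the latter has two parts: Section~\ref{sec:reduce} reduces the task system to a well-shaped list of servers, and Section~\ref{sec:chain} schedules this list. Section~\ref{sec:disc} discusses the results.

\section{Definitions and assumptions}\label{sec:def}

There are $m$ identical processors and $n$ independent sporadic tasks $\tau_i=(C_i,T_i,\Gamma_i)$, where $C_i$ and $T_i$ are positive integers and $\Gamma_i=(\gamma_{i,1},\dots,\gamma_{i,m})$. The jobs of $\tau_i$ arrive at nonnegative \emph{real} instants, at least $T_i$ apart. Each needs $C_i$ units of work within $T_i$ time units, and progresses at rate $\gamma_{i,j}$ while it holds $j$ processors. Preemptions may occur at any real instant and take no time.

Let $\gamma_{i,0}=0$, and let $\gamma_i$ be the piecewise linear function on $[0,m]$ with $\gamma_i(j)=\gamma_{i,j}$. Parallelism is \emph{work-limited} in the sense of~\cite{CCG}: $\gamma_i$ is strictly increasing and concave, and $\gamma_{i,j}/j$ is strictly decreasing. We also admit \emph{sequential} tasks, which may hold at most one processor; for them $\gamma_i$ is defined on $[0,1]$ only.

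\subsection{Load and slack}
We assume that $C_i/T_i$ is in the range of $\gamma_i$, since otherwise $\tau_i$ is infeasible even alone. The \emph{load} of $\tau_i$ is $\lambda_i\equals\gamma_i^{-1}(C_i/T_i)$, and the \emph{slack} is $m-\sum_i\lambda_i$. In these terms, the feasibility condition of~\cite{CCG} says that the slack is nonnegative.

Any load in $(0,m]$ can be combined with any integer period: take $C_i=1$ and a suitable multiple of $(\sqrt1,\dots,\sqrt m)$ as $\Gamma_i$. Likewise, a sequential task can have any load in $(0,1]$. We therefore specify examples by their loads and periods.

\subsection{Tables}
\begin{definition}[table]
A \emph{table} is a family of right-continuous step functions $x_i:[0,\infty)\to\{0,\dots,m\}$, with finitely many jumps in every bounded interval, such that $\sum_i x_i\le m$, and $x_i\le 1$ if $\tau_i$ is sequential. It is \emph{valid} if
\[
\int_t^{t+T_i}\gamma_i(x_i(y))\,dy\ \ge\ C_i\qquad\text{for all $i$ and all $t\ge0$.}
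\]
\end{definition}

Here $x_i(t)$ is the number of processors reserved for $\tau_i$. We attach the reservations to physical processors lazily: a task gives up processors only when $x_i$ decreases, and takes free ones when $x_i$ increases. A \emph{preemption} is a decrease of some $x_i$ by one unit. A task can then migrate only when it takes a processor, so migrations are no more frequent than preemptions in the long run.

\begin{definition}[price]
Let $N_i(H)$ be the sum of the downward jumps of $x_i$ in $[0,H]$, and let
\[
N\equals\limsup_{H\to\infty}\frac1H\sum_{i=1}^n N_i(H),\qquad R\equals\sum_{i=1}^n\frac1{T_i}.
\]
We call $N$ the \emph{preemption rate} of the table and $N/R$ its \emph{price}.
\end{definition}

By Jensen's inequality, every valid table satisfies
\begin{equation}\label{eq:window}
\int_t^{t+T_i}x_i\ \ge\ \lambda_iT_i\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}
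Conversely, \eqref{eq:window} implies validity if each $x_i$ takes only the values $\lfloor\lambda_i\rfloor$ and $\lceil\lambda_i\rceil$, because $\gamma_i$ is affine between them. We write $\ell_i\equals\lambda_i-\lfloor\lambda_i\rfloor$.

\subsection{Canonical tables}\label{sec:canon}
The \emph{canonical table with frame $P$} is given by the processor counts of the canonical schedule of~\cite{CCG}. It has period $P$. Task $\tau_i$ holds $\lceil\lambda_i\rceil$ processors on one arc of length $\ell_iP$ of the circle $\RR/P\mathbb Z$, and $\lfloor\lambda_i\rfloor$ processors elsewhere, the arcs being laid end to end. The table is valid if $P$ divides every period. In each frame it has exactly one preemption per task of non-integer load.

With slack $s>0$, the frame need not divide the periods. A periodic arc of length $\ell P$ covers at least $\ell T-\ell(1-\ell)P\ge\ell T-P/4$ of any window of length $T$. It is thus enough to raise each nonzero $\ell_i$ to $\min\{1,\ell_i+P/(4T_i)\}$. The choice $P=4s/R$ stays within the slack, and gives a price of at most $n/(4s)$.

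\section{Our preemption problem}\label{sec:problem}

We begin with necessary conditions. The first one shows that two windows of almost equal length force short reservations.

\begin{theorem}\label{thm:two}
For every $m\ge1$ and $0<s<1/4$, there is a system of two tasks upon $m$ processors, with slack $s$, for which every valid table has price at least $\frac1{4s}-1$.
\end{theorem}

\begin{proof}
Let $T=\lceil 1/(2s)\rceil-2\ge1$, so that $s(T+1)<1/2$. Take $T_1=T$, $T_2=T+1$, $\lambda_1=1/2$ and $\lambda_2=m-1/2-s$. Consider a valid table, and let $y$ be either $x_1$ or $m-x_2$. Since $x_1\le m-x_2$, Inequality~\eqref{eq:window} gives in both cases
\[
\int_{t+1}^{t+T+1}y\ \ge\ \frac T2,\qquad \int_t^{t+T+1}y\ \le\ \Bigl(\frac12+s\Bigr)(T+1).
\]
Hence $\int_t^{t+1}y\le\frac12+s(T+1)<1$ for all $t\ge0$. As $y$ is a nonnegative integer, each maximal interval on which $y>0$ has length less than $1$, and so contributes less than $1$ to the integral of $y$. There are consequently at least $H/2-\bigOh(1)$ such intervals in $[0,H]$.

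For $y=x_1$, each of these intervals ends with a preemption of $\tau_1$. For $y=m-x_2$, each of them, except possibly the first, begins with a preemption of $\tau_2$. Thus $N\ge1$. Since $R<2/T$, the price exceeds $T/2\ge\frac1{4s}-1$.
\end{proof}

For example, take one processor, periods $48$ and $49$, and utilizations $0.5$ and $0.49$. Every valid table has more than $24$ preemptions per job, whereas EDF has at most one on average.

In a large system, the time released by one task can be taken by many others, and the above argument breaks down. Its conclusion nearly survives.

\begin{theorem}\label{thm:many}
There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $n=2m$, $\Lambda=1+\ln n$ and $0<s\le 1/(100\Lambda)$. There is a system of $n$ sequential tasks upon $m$ processors, with slack $s$, equal loads, and periods within a factor $2$ of each other, for which every valid table has price at least $c/(s\Lambda)$.
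\end{theorem}

\begin{proof}
The number of busy processors is almost constant, so the variances of the $x_i$ must be cancelled by their covariances. We show that this is impossible unless the $x_i$ oscillate quickly.

Let $T=\lfloor n/(100s\Lambda)\rfloor\ge n$. Task $\tau_i$ has period $T_i=T+i\le2T$ and load $\lambda=1/2-s/n$. Consider a valid table with $N<\infty$, and extend each $x_i$ by zero to negative times. For a sequence $H_k\to\infty$, write $\langle f\rangle=\lim_k H_k^{-1}\int_0^{H_k}f$. We choose the sequence so that the limits
\[
\bar x_i=\langle x_i\rangle,\qquad \bar N_i=\lim_k\frac{N_i(H_k)}{H_k},\qquad
c_{ij}(y)=\bigl\langle (x_i(\cdot)-\bar x_i)\,(x_j(\cdot+y)-\bar x_j)\bigr\rangle
\]
exist for all $i,j$ and all rational $y$. They then exist for all real $y$, because
\begin{equation}\label{eq:lip}
\limsup_k\frac1{H_k}\int_0^{H_k}|x_j(t+y)-x_j(t+y')|\,dt\ \le\ 2\bar N_j\,|y-y'|.
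\end{equation}
Means of bounded functions are invariant under translation, so $c_{ij}(y)=c_{ji}(-y)$. Also $\sum_i\bar N_i\le N$. By~\eqref{eq:window}, the numbers $e_i=\bar x_i-\lambda$ are nonnegative, and their sum is at most $s$. We need three estimates.

First, $\bar x_i\in[0.49,0.51]$, so $c_{ii}(0)=\bar x_i(1-\bar x_i)\ge1/5$. With~\eqref{eq:lip},
\begin{equation}\label{eq:diag}
c_{ii}(y)=c_{ii}(0)-\tfrac12\bigl\langle(x_i(\cdot+y)-x_i(\cdot))^2\bigr\rangle\ \ge\ \tfrac15-\bar N_i|y|.
\end{equation}

Second, the number $\iota=m-\sum_ix_i$ of free processors lies in $[0,m]$ and has mean at most $s$. Hence
\begin{equation}\label{eq:total}
\sum_{i,j}c_{ij}(y)=\langle\iota(\cdot)\,\iota(\cdot+y)\rangle-\langle\iota\rangle^2\ \le\ ms.
\end{equation}

Third, the function $G_j(t)=\int_t^{t+T_j}x_j-\lambda T_j$ is nonnegative for $t\ge0$ and has mean $e_jT_j$. By bounded convergence, and since $x_i-\bar x_i$ has mean zero,
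\[
\Bigl|\int_y^{y+T_j}c_{ij}\Bigr|=\bigl|\langle(x_i(\cdot)-\bar x_i)\,G_j(\cdot+y)\rangle\bigr|\ \le\ e_jT_j .
\]
By symmetry, the integral of $c_{ij}$ over any interval of length $T_i$ is at most $e_iT_i$ in absolute value. Subtracting, we obtain for $i\ne j$
\begin{equation}\label{eq:off}
\Bigl|\int_Wc_{ij}\Bigr|\ \le\ 2T(e_i+e_j)\qquad\text{for every interval $W$ of length $|i-j|$.}
\end{equation}

We now smooth the correlations, in order to turn~\eqref{eq:off} into a pointwise bound. Let $\varphi$ be the probability density proportional to $(\sin(y/4)/y)^4$. Its Fourier transform $\int\varphi(y)e^{-\mathrm i\xi y}dy$ vanishes for $|\xi|>1$, and $\kappa=\int|y|\varphi(y)\,dy$ is finite. Let $\psi_{ij}$ be the convolution of $c_{ij}$ with $\varphi(\cdot/n)/n$. It also satisfies~\eqref{eq:off}.

Bernstein's inequality~\cite[Chapter~11]{Boas} states that a bounded function $\psi$ whose Fourier transform is supported in $[-\omega,\omega]$ satisfies $\|\psi'\|_\infty\le\omega\|\psi\|_\infty$. Thus $\|\psi_{ij}''\|_\infty\le\|\psi_{ij}\|_\infty/n^2$. By Taylor's formula, the average of $\psi_{ij}$ over an interval of length at most $n$ differs from its value at the midpoint by at most $\|\psi_{ij}\|_\infty/24$. Therefore, for $i\neq j$,
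\[
\|\psi_{ij}\|_\infty\le\frac{24}{23}\cdot\frac{2T(e_i+e_j)}{|i-j|}\le\frac{3T(e_i+e_j)}{|i-j|}.
\]
Since $\sum_{j\ne i}1/|i-j|\le2\Lambda$, these bounds sum to at most $12Ts\Lambda\le0.12\,n$. Together with~\eqref{eq:diag} and~\eqref{eq:total}, this gives
\[
\frac n{200}\ \ge\ ms\ \ge\ \sum_{i,j}\psi_{ij}(0)\ \ge\ \frac n5-\kappa nN-0.12\,n .
\]
So $N\ge1/(14\kappa)$. Finally $R\le n/T\le200s\Lambda$, and we may take $c=1/(2800\kappa)$.
\end{proof}

Without slack, the periods can dictate the frame completely.

\begin{theorem}\label{thm:zero}
Suppose that the slack is zero, that $n\ge2$, and that $\gcd(T_i,T_j)=T_0$ for all $i\ne j$. Then every valid table has period $T_0$, and the canonical table with frame $T_0$ has the least preemption rate among all valid tables.
\end{theorem}

\begin{proof}
Let $P=\lcm(T_1,\dots,T_n)$ and $t\ge0$. For each $i$, tile $[t,t+P)$ with windows of length $T_i$. The corresponding inequalities~\eqref{eq:window} add up to $\int_t^{t+P}\sum_ix_i\ge mP$. Hence they are all equalities, and $\sum_ix_i=m$ everywhere. Taking the right derivative of $\int_t^{t+T_i}x_i=\lambda_iT_i$ shows that $x_i$ has period $T_i$.

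As $x_i=m-\sum_{j\ne i}x_j$, it also has period $\lcm_{j\ne i}T_j$. The greatest common divisor of these two periods is $\lcm_{j\ne i}\gcd(T_i,T_j)=T_0$, so $x_i$ has period $T_0$. Its mean is $\lambda_i$. If $\lambda_i$ is not an integer, then $x_i$ is not constant and decreases at least once per frame. This is exactly the count of the canonical table.
\end{proof}

We now state the sufficient condition, whose proof occupies the next two sections.

\begin{theorem}\label{thm:main}
Let $0<s\le1$. Every implicit deadline system of work-limited or sequential sporadic tasks with slack at least $s$ has a valid table of price at most $2600/s$.
\end{theorem}

Combining it with Theorem~\ref{thm:two} answers our question.

\begin{corollary}\label{cor:tight}
Let $K(m,s)$ be the supremum, over all systems upon $m$ processors with slack at least $s$, of the infimum of the prices of their valid tables. For all $m\ge1$ and $0<s\le1/8$,
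\[
\frac1{8s}\ \le\ K(m,s)\ \le\ \frac{2600}{s}.
\]
\end{corollary}

\section{Reduction to a list of servers}\label{sec:reduce}

As in~\cite{CCG}, task $\tau_i$ will own $\lfloor\lambda_i\rfloor$ processors permanently, and only the fractional loads $\ell_i$ have to be scheduled. In this section we group them. From now on,
\[
\varepsilon\equals s/23\le 1/23 .
\]

\subsection{Servers and reservations}
A \emph{reservation} is a union $X\subseteq\RR$ of intervals $[a,b)$ that has finitely many boundary points in every bounded interval. We denote by $\beta_X(H)$ its number of boundary points in $[0,H]$, and by $|\cdot|$ the Lebesgue measure. In estimates involving $H$, a term $\bigOh(1)$ may depend on everything except $H$.

For $u\le1$ and $f>0$, we say that $X$ \emph{supplies} $(u,f)$ if $|X\cap W|\ge u/f$ for every interval $W$ of length $1/f$. In that case $X$ also supplies $(u,f/q)$ for every positive integer $q$, as one sees by concatenating windows.

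\begin{definition}[server]
A \emph{server} is a pair $(u,2^a\mu)$ with \emph{utilization} $u\in(0,1]$, \emph{octave} $a\in\mathbb Z$ and \emph{mantissa} $\mu\in[1,1+\varepsilon]$. For a finite family $\cS$ of servers $(u_i,2^{a_i}\mu_i)$, let
\[
U(\cS)\equals\sum_iu_i,\qquad F(\cS)\equals(1+\varepsilon)\sum_i2^{a_i}.
\]
\end{definition}

Thus the ratio of the frequencies of two servers is nearly a power of two. A mismatch of mantissas can be paid for with utilization.

\begin{lemma}\label{lem:tune}
Let $\mu,\mu'\ge1$ and let $b\le a$ be integers. If $X$ supplies $(u,2^a\mu)$, then it supplies $(u-|\mu-\mu'|,\,2^b\mu')$.
\end{lemma}

\begin{proof}
We may assume $u\ge0$. Let $P=1/(2^b\mu)$ and $P'=1/(2^b\mu')$, so that $|P-P'|\le|\mu-\mu'|P'$. Every interval of length $P$ contains at least $uP$ units of $X$. An interval of length $P'$ therefore contains at least $uP$ units if $P\le P'$, and at least $uP-(P-P')$ units otherwise. Both quantities are at least $uP'-|P-P'|$.
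\end{proof}

\begin{definition}[reduction]
A family $\cS$ \emph{reduces} to a family $\cS'$ with $d\ge0$ \emph{dedicated processors} and \emph{cost} $c$ if, for any reservations $Y_j$ supplying the servers of $\cS'$, there are reservations $X_i$ supplying the servers of $\cS$ such that
\[
\sum_i\mathbf 1_{X_i}\le d+\sum_j\mathbf 1_{Y_j},\qquad
\sum_i\beta_{X_i}(H)\le\sum_j\beta_{Y_j}(H)+2cH+\bigOh(1).
\]
Here $d$ is an integer. The \emph{waste} of the reduction is $d+U(\cS')-U(\cS)$.
\end{definition}

Reductions can be applied to disjoint subfamilies, and they can be composed. Dedicated processors, costs and wastes then add up. By Lemma~\ref{lem:tune}, a server $(u,2^a\mu)$ reduces to $(\min\{1,u+|\mu-\mu'|\},2^a\mu')$ with no dedicated processor, no cost, and waste at most $|\mu-\mu'|$. We call this \emph{retuning} the server to the mantissa $\mu'$.

\subsection{Merging servers}
The next lemma divides an arbitrary reservation, which need not be periodic.

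\begin{lemma}\label{lem:split}
Let $Y$ be a reservation with $|Y\cap[0,H]|\le\theta H+\bigOh(1)$. Let $P_1,\dots,P_k$ be positive numbers whose ratios are powers of two, and let $\alpha_1,\dots,\alpha_k\ge0$ sum to $1$. Then $Y$ can be partitioned into reservations $Y_1,\dots,Y_k$ such that, for every bounded interval $W$,
\[
|Y\cap W|\ge P_i\ \Rightarrow\ |Y_i\cap W|\ge\alpha_iP_i,\qquad
|Y\cap W|\le P_i\ \Rightarrow\ |Y_i\cap W|\le\alpha_iP_i,
\]
and $\sum_i\beta_{Y_i}(H)\le\beta_Y(H)+4\theta H\sum_i1/P_i+\bigOh(1)$.
\end{lemma}

\begin{proof}
Assume $P_1\le\dots\le P_k$. We first partition $\RR$ by the rate-monotonic rule. For $i=1,\dots,k$, the set $Z_i$ takes the earliest $\alpha_iP_i$ unassigned units of each frame $[jP_i,(j+1)P_i)$, $j\in\mathbb Z$. This is possible because, before step $i$, the unassigned set has period $P_i$ and density $\alpha_i+\dots+\alpha_k$. The set $Z_i$ has period $P_i$, so it has measure exactly $\alpha_iP_i$ in every interval of length $P_i$. Step $i$ creates at most two cut points per frame: the start of the frame, and the point where $Z_i$ is complete.

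Let $v(t)=\int_0^t\mathbf 1_Y$ and $Y_i=Y\cap v^{-1}(Z_i)$. The map $v$ is injective on $Y$, and is a translation on each component of $Y$. For $W=[t,t')$, the interval $W'=[v(t),v(t'))$ has length $|Y\cap W|$, and $|Y_i\cap W|=|Z_i\cap W'|$. This gives the two implications. The interval $[0,v(H)]$ contains at most $2\theta H\sum_i1/P_i+\bigOh(1)$ cut points, and each adds at most two boundary points to those of $Y$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $B$ be a family of $k\ge1$ servers $(u_i,2^{a_i}\mu_i)$. Put $a=\max_ia_i$, $\mu^+=\max_i\mu_i$, $\mu^-=\min_i\mu_i$, and
\[
u^+=\sum_iu_i\frac{\mu^+}{\mu_i},\qquad w^-=\sum_i(1-u_i)\frac{\mu^-}{\mu_i}.
\]
\begin{enumerate}
\item[(a)] If $u^+\le1$, then $B$ reduces to the single server $(u^+,2^a\mu^+)$, with no dedicated processor and cost $5F(B)$.
\item[(b)] If $w^-<1$, then $B$ reduces to the single server $(1-w^-,2^a\mu^-)$, with $k-1$ dedicated processors and cost $2F(B)$.
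\end{enumerate}
In both cases the waste is at most $\mu^+-\mu^-$.
\end{lemma}

\begin{proof}
(a) Let $f=2^a\mu^+$, let $C=u^+/f$, and let $Y$ supply $(u^+,f)$. The set $Y$ may be much larger than needed, so we first trim it. In each frame $[j/f,(j+1)/f)$, keep only the first $C$ units and the last $C$ units of $Y$; these two parts may overlap. This adds at most two boundary points per frame.

The trimmed set still supplies $(u^+,f)$. Indeed, a window of length $1/f$ consists of a suffix of one frame and a prefix of the next. If these contained $y$ and $y'$ units of $Y$, with $y+y'\ge C$, the window now contains at least $\min\{y,C\}+\min\{y',C\}\ge C$ units.

Apply Lemma~\ref{lem:split} to the trimmed set, with
\[
\theta=2u^+,\qquad P_i=\frac{u^+}{2^{a_i}\mu^+},\qquad\alpha_i=\frac{u_i\mu^+}{\mu_iu^+},
\]
and call the parts $X_i$. A window of length $1/(2^{a_i}\mu_i)\ge2^{a-a_i}/f$ contains at least $P_i$ units of the trimmed set, hence at least $\alpha_iP_i=u_i/(2^{a_i}\mu_i)$ units of $X_i$. The $X_i$ are disjoint subsets of $Y$. The number of added boundary points per time unit is at most $2f+8\mu^+\sum_i2^{a_i}\le10F(B)$. The waste is $\sum_iu_i(\mu^+-\mu_i)/\mu_i\le\mu^+-\mu^-$, since $\sum_iu_i\le1$.

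(b) If $w^-=0$, take $X_i=\RR$ for all $i$. Otherwise let $f=2^a\mu^-$, and let $Y$ supply $(1-w^-,f)$. Its complement $Y^c$ has at most $w^-/f$ units in every window of length $1/f$. Apply Lemma~\ref{lem:split} to $Y^c$, with
\[
\theta=w^-,\qquad P_i=\frac{w^-}{2^{a_i}\mu^-},\qquad\alpha_i=\frac{(1-u_i)\mu^-}{\mu_iw^-},
\]
and let $X_i$ be the complement in $\RR$ of the $i$th part. A window of length $1/(2^{a_i}\mu_i)\le2^{a-a_i}/f$ contains at most $P_i$ units of $Y^c$, hence at most $(1-u_i)/(2^{a_i}\mu_i)$ units outside $X_i$. So $X_i$ supplies its server. Moreover $\sum_i\mathbf 1_{X_i}=k-1+\mathbf 1_Y$, and at most $4F(B)$ boundary points are added per time unit. The waste is
\[
k-w^--\sum_iu_i=\sum_i(1-u_i)\frac{\mu^-}{\mu_i}\cdot\frac{\mu_i-\mu^-}{\mu^-}\ \le\ \mu^+-\mu^-.\qedhere
\]
\end{proof}

In particular, two servers with the same mantissa can always be merged without waste. If their utilizations sum to $\sigma$, we use~(a) when $\sigma\le1$ and~(b) otherwise. The new utilization is $\sigma$ or $\sigma-1$, respectively.

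A merged server inherits the highest octave of its members, and every further merge is charged for that octave again. For this reason we merge in four passes only.

\subsection{Normal lists}
\begin{definition}[normal list]
A list of servers $(u_j,2^{a_j}\mu_j)$, $j=1,\dots,r$, is \emph{normal} if
\[
\mu_1\le\dots\le\mu_r,\qquad u_j\le\tfrac25\quad(2\le j\le r),\qquad u_j+u_{j+1}>\tfrac13\quad(1\le j<r).
\]
\end{definition}

\begin{lemma}\label{lem:normal}
Every nonempty family $\cS$ of servers reduces to a normal list $\cS'$ with $F(\cS')\le F(\cS)$, with cost $17F(\cS)$ and waste at most $5\varepsilon$.
\end{lemma}

\begin{proof}
Call a server \emph{light} if $u\le2/5$, \emph{heavy} if $u\ge3/5$, and \emph{medium} otherwise.

\emph{Pass 1.} Sort the medium servers by mantissa and pair consecutive ones, leaving at most one unpaired. In each pair, retune one server to the mantissa of the other, and merge them. The sum $\sigma$ lies in $(4/5,\,6/5+\varepsilon)$, so the result is heavy or light.

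\emph{Pass 2.} Scan the heavy servers by nondecreasing mantissa, and collect them into consecutive bundles. Close a bundle as soon as its value $w^-$ reaches $3/5$. The value $\mu^-$ of a bundle is fixed by its first member, and each member adds at most $2/5$ to $w^-$. Hence $w^-<1$ for every bundle. Merge each bundle by Lemma~\ref{lem:merge}(b). All the results are light, except possibly the last one.

\emph{Pass 3.} At most two servers are not light. Retune them to the mantissa $1$, and merge them if there are two.

\emph{Pass 4.} Scan the light servers by nonincreasing mantissa. Add each one to the current bundle if this keeps $u^+\le2/5$, and open a new bundle with it otherwise. Merge each bundle by Lemma~\ref{lem:merge}(a). If a server of utilization $u$ did not fit into a bundle, then $u^++(1+\varepsilon)u>2/5$ for that bundle, and the next bundle has utilization at least $u$. So two consecutive results have total utilization greater than $2/(5(1+\varepsilon))\ge1/3$.

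List the results of Pass~4 in reverse order, preceded by the remaining non-light server if there is one. The latter has mantissa $1$ and utilization above $2/5$, so the list is normal.

No operation increases $F$, so the cost is at most $(5+2+5+5)F(\cS)$. In each of Passes~1, 2 and~4, the waste of a pair or bundle is at most the width of its range of mantissas. These ranges lie in $[1,1+\varepsilon]$ and have disjoint interiors, so each of these passes wastes at most $\varepsilon$. Pass~3 wastes at most $2\varepsilon$.
\end{proof}

\section{Scheduling a normal list}\label{sec:chain}

The wrap-around rule can be pictured as follows. The servers occupy consecutive intervals of a line. Processor $p$ moves a pointer across the block $[p,p+1)$ once per frame, and executes the server under its pointer. All pointers move together and stay at distance $1$, which is why no server gets two processors. It is also why all processors must have the same frame.

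In a normal list, distance $1/2$ is enough. We exploit this by cutting each block into two halves. The two halves that meet at an integer are swept by a common fast clock, and each processor alternates between its two halves according to a slow clock of its own. We first check that a slow clock and a fast clock behave almost independently in every window. We write $\{y\}$ for the fractional part of $y$.

\begin{lemma}\label{lem:clocks}
Let $g=2^b\mu$ and $h=2^c\mu'$, where $c>b$ are integers and $\mu,\mu'\ge1$. Let $A$ be $[0,\frac12)$ or $[\frac12,1)$, and let $J\subseteq[0,1)$ be an interval closed on the left and open on the right. Then
\[
X=\{t:\ \{gt\}\in A\text{ and }\{ht\}\in J\}
\]
supplies $(|J|/2-|\mu-\mu'|,\ g)$.
\end{lemma}

\begin{proof}
Let $\delta=|\mu-\mu'|$, $D=1/(2g)$ and $E=\{t:\{ht\}\in J\}$. The set $E$ supplies $(|J|,h)$. By Lemma~\ref{lem:tune}, it has at least $(|J|-\delta)D$ units in every interval of length $D$. Moreover $E$ is invariant under translation by $L=2^{c-b-1}/h$, and $|L-D|\le\delta D$.

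Consider a window $[t,t+2D)$. The instants of this window at which the slow clock is in $A$ form either one interval of length $D$, or two intervals $[t,y)$ and $[y+D,t+2D)$. In the first case, the window contains at least $(|J|-\delta)D$ units of $X$. In the second case, translating by $-L$ shows that
\[
|E\cap[y+D,t+2D)|\ \ge\ |E\cap[y,t+D)|-\delta D,
\]
so the window contains at least $|E\cap[t,t+D)|-\delta D\ge(|J|-2\delta)D$ units of $X$. This equals $(|J|/2-\delta)/g$.
\end{proof}

\begin{theorem}\label{thm:chain}
The servers of any normal list $\cS$ can be supplied by reservations $X_1,\dots,X_r$ with
\[
\sum_j\mathbf 1_{X_j}\le\lceil U(\cS)+18\varepsilon\rceil,\qquad
\sum_j\beta_{X_j}(H)\le2\cdot36F(\cS)\,H+\bigOh(1).
\]
\end{theorem}

\begin{proof}
We place the servers on the line and define the pointers. We then check that the pointers stay apart, that every server is supplied, and that there are few switches.

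\medskip\noindent\emph{Placement.}
We define intervals $I_j=[y_{j-1},y_j)$ one after the other, starting from $y_0=0$. For an integer $p\ge0$, let $\nu_p$ be the mantissa of the server whose interval contains $p$, and let $\nu_{-1}=\mu_1$. Suppose that $y_{j-1}$ is known, and let $p=\lfloor y_{j-1}\rfloor$. We say that server $j$ \emph{starts in block $p$}. The values $\nu_{p-1}$ and $\nu_p$ are already determined, with $\nu_p=\mu_j$ if $p=y_{j-1}$. Put
\[
e_j=(\nu_p-\nu_{p-1})+2(\mu_j-\nu_p),\qquad y_j=y_{j-1}+\min\{1,\,u_j+e_j\}.
\]
The mantissas are sorted, so $0\le e_j\le2\varepsilon<1/10$. Thus $I_1\subseteq[0,1)$, and $|I_j|\le1/2$ for $j\ge2$.

Let $M=\lceil y_r\rceil$ and $\nu_M=\mu_r$. Six consecutive intervals have total length greater than $1$, so a block $[p,p+1)$ contains at most six of the points $y_0,\dots,y_r$. A server $j$ that starts in block $p$ has $\mu_j\le\nu_{p+1}$. The inflations therefore telescope:
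\[
\sum_je_j\ \le\ 6\sum_{p=0}^{M-1}\bigl((\nu_p-\nu_{p-1})+2(\nu_{p+1}-\nu_p)\bigr)\ \le\ 18\varepsilon .
\]
Hence $M\le\lceil U(\cS)+18\varepsilon\rceil$.

\medskip\noindent\emph{Pointers.}
For $0\le p<M$, let $b_p$ be the highest octave of a server whose interval meets $[p,p+1)$. Set $b_{-1}=b_M=-\infty$, and $c_p=1+\max\{b_{p-1},b_p\}$ for $0\le p\le M$. The slow and fast frequencies are
\[
g_p=2^{b_p}\nu_p\quad(0\le p<M),\qquad h_p=2^{c_p}\nu_{p-1}\quad(0\le p\le M).
\]
For $0\le p<M$, the pointer of processor $p$ is
\begin{equation}\label{eq:pointer}
z_p(t)=\begin{cases}
p+\frac12\{h_pt\}&\text{if }\{g_pt\}<\frac12,\\[2pt]
p+\frac12+\frac12\{h_{p+1}t\}&\text{otherwise.}
\end{cases}
\end{equation}
Let $X_j$ be the set of instants at which some pointer lies in $I_j$. The $I_j$ are disjoint, so $\sum_j\mathbf 1_{X_j}\le M$.

\medskip\noindent\emph{Separation.}
If $z_p$ is in the upper half of its block and $z_{p+1}$ is in the lower half of its block, then both are driven by $h_{p+1}$, and $z_{p+1}-z_p=1/2$. In all other cases, an entire half-block lies between them. So a half-open interval of length at most $1/2$ never contains two pointers. Neither does $I_1$, which lies in block $0$. Consequently $X_j$ is the \emph{disjoint} union, over the half-blocks $Q$ that meet $I_j$, of the sets
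\[
X_{j,Q}=\{t:\text{ some pointer lies in }I_j\cap Q\}.
\]

\medskip\noindent\emph{Supply.}
Let $Q$ be a half of block $p$ that meets $I_j$. The set $X_{j,Q}$ has the form of Lemma~\ref{lem:clocks}, with $|J|=2|I_j\cap Q|$ and $g=g_p$. The fast frequency is $h_p$ if $Q$ is the lower half, and $h_{p+1}$ if it is the upper half. Both have octave greater than $b_p$, and their mantissas are $\nu_{p-1}$ and $\nu_p$ respectively. We also have $a_j\le b_p$ and $\mu_j\ge\nu_p$. By Lemmas~\ref{lem:clocks} and~\ref{lem:tune}, $X_{j,Q}$ supplies $(|I_j\cap Q|-\eta,\ 2^{a_j}\mu_j)$, with a loss
\[
\eta=\begin{cases}
(\nu_p-\nu_{p-1})+(\mu_j-\nu_p)&\text{for the lower half,}\\
\mu_j-\nu_p&\text{for the upper half.}
\end{cases}
\]
Now suppose that server $j$ starts in block $p$. If $I_j$ is contained in this block, its losses sum to at most $e_j$. Otherwise $I_j$ meets exactly the upper half of block $p$ and the lower half of block $p+1$. Then $\nu_{p+1}=\mu_j$, and the losses sum to $2(\mu_j-\nu_p)\le e_j$. In both cases $X_j$ supplies $(|I_j|-e_j,\,2^{a_j}\mu_j)$. If $|I_j|<1$, this is server $j$. If $|I_j|=1$, then $j=1$ and $X_1=\RR$, which supplies any server.

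\medskip\noindent\emph{Switches.}
Call \emph{marks} of block $p$ the points $p$ and $p+\frac12$, and the points $y_j$ that lie in the block. There are at most eight marks. Processor $p$ can change what it executes only when $\{g_pt\}\in\{0,\frac12\}$, or when $z_p(t)$ is a mark. The first event occurs $2g_p$ times per time unit.

The pointer enters a given half-block $g_p$ times per time unit. Each stay is a half-open interval of length $1/(2g_p)$, during which the pointer is driven by a frequency $h=2^c\nu$ with $c\in\{c_p,c_{p+1}\}$ and $\nu\le\nu_p$. The stay lasts at most $2^{c-b_p-1}$ periods of this clock, so it visits a given mark at most $2^{c-b_p-1}$ times. With $\hat b_p=\max\{b_{p-1},b_p,b_{p+1}\}$, each mark is thus visited at most $2^{c-1}\nu_p\le(1+\varepsilon)2^{\hat b_p}$ times per time unit in the long run.

A server meets at most two consecutive blocks. It therefore determines $b_p$ for at most two values of $p$, and $\hat b_p$ for at most four. The total rate of switches is at most
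\[
(1+\varepsilon)\sum_{p=0}^{M-1}\bigl(2\cdot2^{b_p}+8\cdot2^{\hat b_p}\bigr)\ \le\ (2\cdot2+8\cdot4)\,F(\cS)=36F(\cS),
\]
and each switch accounts for at most two boundary points.
\end{proof}

Algorithm~\ref{alg} assembles the steps.

\begin{algorithm}[ht]
\caption{Off-line table for a system with slack at least $s\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE let $\varepsilon=s/23$
\FOR{each task $\tau_i$ with $\ell_i>0$}
\STATE let $a_i$ be the integer with $1/\varepsilon\le2^{a_i}T_i<2/\varepsilon$, and let $q_i=\lceil2^{a_i}T_i\rceil$
\STATE create the server $(\ell_i,\,q_i/T_i)$
\ENDFOR
\STATE reduce the family $\cS$ of these servers to a normal list $\cS'$ (Lemma~\ref{lem:normal})
\STATE supply $\cS'$ by means of the pointers~\eqref{eq:pointer} (Theorem~\ref{thm:chain})
\STATE undo the reduction, to obtain a reservation $X_i$ for each server of $\cS$
\STATE return $x_i=\lfloor\lambda_i\rfloor+\mathbf 1_{X_i}$, where $X_i=\emptyset$ if $\ell_i=0$
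\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all loads are integers, a constant table is valid. Otherwise we run Algorithm~\ref{alg}. We have $q_i/T_i=2^{a_i}\mu_i$ with $1\le\mu_i<1+\varepsilon$, so line~4 does create servers. As $X_i$ supplies $(\ell_i,q_i/T_i)$ and $q_i$ is an integer, it supplies $(\ell_i,1/T_i)$. This is Inequality~\eqref{eq:window}, so all deadlines are met.

Let $d$ be the number of dedicated processors of the reduction. Its waste is at most $5\varepsilon$, hence
\[
\sum_i\lfloor\lambda_i\rfloor+d+U(\cS')+18\varepsilon\ \le\ \sum_i\lambda_i+23\varepsilon\ \le\ m .
\]
Since $m$ is an integer, $\sum_ix_i\le\sum_i\lfloor\lambda_i\rfloor+d+\lceil U(\cS')+18\varepsilon\rceil\le m$. The table is therefore valid.

Every other boundary point of $X_i$ is a preemption, so $N\le36F(\cS')+17F(\cS)\le53F(\cS)$. Finally,
\[
F(\cS)\ \le\ \frac{2(1+\varepsilon)}{\varepsilon}\,R=\Bigl(\frac{46}s+2\Bigr)R\ \le\ \frac{48}s\,R ,
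\]
and the price is at most $2544/s$.
\end{proof}

Given the loads, the bundles, intervals and frequencies are computed with $\bigOh(n\log n)$ arithmetic operations, counting rounding and logarithms as single operations. They describe the table implicitly by $\bigOh(n)$ numbers. An explicit listing of the table may be much longer.

\section{Discussions}\label{sec:disc}

\subsection{Canonical tables vs.\ optimal tables}
For tables, and for preemptions as counted here, our results answer the question of~\cite{CCG} about the frame $T_0=\gcd(T_1,\dots,T_n)$. If no load is an integer, the canonical table with this frame has price $n/(T_0R)\ge T_{\min}/T_0$.

Under the assumptions of Theorem~\ref{thm:zero}, for instance at full load with pairwise coprime periods, this price is optimal. The assumption on the periods cannot be dropped. Take two processors and four tasks of load $1/2$, with periods $T,T,T+1,T+1$. The canonical table has price at least $T$, while giving one processor to each pair of equal periods achieves price $1$. The assumption on the slack cannot be dropped either. For any fixed $s>0$, Theorem~\ref{thm:main} improves on the canonical table by a factor that is unbounded as $T_{\min}/T_0$ grows.

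\subsection{Optimality and future work}
Corollary~\ref{cor:tight} determines the worst-case price up to a constant factor. We have not tried to optimize this factor, and the construction is not meant for use as it stands: the simple bound $n/(4s)$ of Section~\ref{sec:canon} is better up to about $10^4$ tasks. The best constant is unknown. We also do not know whether the logarithm in Theorem~\ref{thm:many} can be removed.

Our bound is an average over the system. No bound independent of the periods can hold for every single job, since a long job that shares the only processor with a task of short period is interrupted by that task again and again. Charging a fixed overhead to each preemption would thus require a finer accounting than ours. We leave this question open, as well as the case of processors with different speeds.

\end{document}
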